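# Persistence Statistics of High-Dimensional Gaussian Point Clouds: Exact Growth Exponents and Limits of Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the size of the Vietoris–Rips persistence diagram of $N$ Gaussian points in dimension $d\gg\log N$. In every fixed degree $\ell\ge1$ and over every field, the number of bars and the total persistence are $N^{2(\ell+2)/(\ell+4)+o(1)}$, with high probability and in every moment. The exponent stays below $2$ in all degrees, whereas for the Erdős–Rényi clique complex it is at least $1+\ell/2$. The result extends to Gaussian mixtures with moderately separated means and a common covariance of large effective rank.

We then prove an information-theoretic limit on change detection for $d\gg N^3$. Principal component analysis detects two clusters at distance $2R$ once $R^4\gg d/N$. In contrast, if $R^4\le dN^{-0.934}$, no function of the diagrams in a fixed range of degrees detects any structure of radius $R$ that preserves the mean and the total variance. The same holds for permutation tests built on these diagrams. Both results come from one mechanism: points of small norm cone off almost the whole filtration.

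## 1 Introduction

A persistence-based change detector replaces each window of data by its persistence diagram and compares the results. To judge such a detector in high dimension, one must know what the diagram of noise looks like, and how strong a structural change must be before the diagram registers it.

Nakayama (2025) approached this problem through moment bounds for total and maximum persistence under Gaussian mixture models (GMMs). That paper also introduced a stable landscape statistic, called PL+JS, calibrated by permutation. For covariance $\eta I_d$, its bound on the expected total persistence in degree $\ell$ has order $\sqrt\eta\,d\,N^{\ell+2}$. The true order of the statistics and the power of the test were left open.

We address both questions when sample size and dimension grow together.

1. **Exact growth exponents.** For $d\gg\log N$ and $\ell\geq 1$, every $L^p$ norm of the total persistence is $\sqrt\eta\,N^{2-4/(\ell+4)+o(1)}$. Every $L^p$ norm of the maximum persistence has order $\sqrt{\eta\log N}$ (Theorem 1).

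2. **A limit for all diagram-based tests.** Passing to persistence diagrams loses a power of $N$ in signal strength relative to principal component analysis (PCA). The loss does not disappear when more degrees are added. For the first landscape layers in degree $0$, the loss is $N^{1-o(1)}$, and this exponent is sharp (Theorem 6 and Proposition 9).

3. **A structural explanation.** We identify an acyclic subfiltration that is selected by the norms of the points. The simplices outside it are counted by three explicit quadratic inequalities (Lemmas 4 and 5).

## 2 Background and Related Work

### 2.1 High-Dimensional Point Clouds and Hubs

A high-dimensional Gaussian sample lies close to the vertex set of a regular simplex (Hall et al. 2005). Its Vietoris–Rips filtration is therefore decided by small fluctuations of the distances.

If these fluctuations were independent, the filtration would be the Erdős–Rényi clique process, whose $\ell$-th Betti number reaches $N^{1+\ell/2-o(1)}$ (Kahle 2009). However, squared norms fluctuate on the same scale as inner products, so a point of small norm is unusually close to all other points. This *hub* effect is known for nearest neighbors (Newman et al. 1983; Radovanović et al. 2010). We show that it governs the persistent homology as well.

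### 2.2 Random Persistence Diagrams and Related Work

In fixed dimension, total persistence obeys a law of large numbers with linear normalization after rescaling (Divol and Polonik 2019). The closest work in high dimension is that of Hiraoka et al. (2024). They keep $N$ fixed, let $d\to\infty$, and prove that the observed diagram is inconsistent for the diagram of the signal. Damrich et al. (2024) observed this failure experimentally. Neither work gives the dependence on $N$, or decides whether another reading of the diagram could recover the signal.

On the testing side, Vishwanath et al. (2020) exhibit distributions in fixed dimension that have the same limiting Betti numbers. Han et al. (2026) obtain minimax rates for comparing populations of diagrams. Kalinowski (2026) and Kaleche (2026) evaluate particular persistence statistics on high-dimensional alternatives. Our lower bound is in total variation, so it covers every function of the diagrams.

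Several ideas in the proofs come from earlier work. Common neighbors were used to kill homology by Meshulam (2001) and Kahle (2009). Ordering points by their distance to the origin appears in Kahle (2011), and maximal faces as a source of homology appear in Kahle (2014). The testing bound uses the second-moment method for planted models (see Banks et al. 2018). The standard results we quote are stated in Appendix A.

## 3 Persistence Statistics and Sharp Moment Bounds

### 3.1 Setting and Main Result

Let $\mathcal D_\ell(x)$ be the degree-$\ell$ Vietoris–Rips diagram of a point cloud $x$, with each simplex entering at its diameter. Coefficients lie in an arbitrary fixed field $\mathbb F$. Write $\mathcal N_\ell$ for the number of bars, and $\mathcal L_{\ell,\mathrm{total}}$ and $\mathcal L_{\ell,\max}$ for the sum and the maximum of the finite bar lengths.

All limits are taken as $N\to\infty$, and $L:=\log N$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$.

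**Assumption 1.** The points of $X=(X_1,\dots,X_N)$ are $X_i=Y_i+\sqrt\eta\,Z_i$. The $Z_i$ are independent with law $N(0,\Sigma)$ on $\mathbb R^d$, where $\Sigma\ne0$. The family $(Y_i)$ is independent of $(Z_i)$ and satisfies $\|Y_i\|\le R$. All parameters may depend on $N$. With $v:=\operatorname{tr}(\Sigma^2)$, we require
$$
\|\Sigma\|_{\mathrm{op}}^2\,L=o(v),\qquad R^4=o(\eta^2vL).
$$

This covers GMMs with any number of components and a common, possibly singular, covariance.

**Theorem 1 (Sharp Moment Bounds for GMMs).** *Under Assumption 1, fix $\ell\ge1$ and set*
$$
\alpha_\ell:=\frac{2(\ell+2)}{\ell+4},\qquad \omega:=\sqrt{\frac{\eta\operatorname{tr}(\Sigma^2)\log N}{\operatorname{tr}\Sigma}}.
$$
*For every fixed $p\ge1$,*
$$
\mathbb E[\mathcal N_\ell(X)^p]^{1/p}=N^{\alpha_\ell+o(1)},\qquad
\mathbb E[\mathcal L_{\ell,\mathrm{total}}(X)^p]^{1/p}=\omega N^{\alpha_\ell+o(1)},\qquad
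\mathbb E[\mathcal L_{\ell,\max}(X)^p]^{1/p}\asymp\omega .
$$
*The same three estimates hold w.h.p. for the random variables themselves.*

**Example 1 (Isotropic noise).** For $\Sigma=I_d$, the conditions are $d\gg\log N$ and $R^4\ll\eta^2d\log N$, and $\omega=\sqrt{\eta\log N}$. The exponents in degrees $1,2,3,4$ are $6/5$, $4/3$, $10/7$, $3/2$.

We prepare the proof with four lemmas.

### 3.2 Large Deviations of the Distance Matrix

By scaling, assume $\eta=1$. Put $u:=\sqrt{8vL}$ and
$$
a_i:=\frac{\|Z_i\|^2-\operatorname{tr}\Sigma}{u},\qquad
W_{ij}:=-\frac{2\langle Z_i,Z_j\rangle}{u},\qquad
D_{ij}:=\frac{\|X_i-X_j\|^2-2\operatorname{tr}\Sigma}{u}.
$$
Write $D_{ij}=D^0_{ij}+E_{ij}$, where $D^0_{ij}:=a_i+a_j+W_{ij}$. Given $(Y_i)$, the variable $E_{ij}$ is Gaussian. Its mean lies in $[0,4R^2/u]$ and is thus $o(1)$. Its variance is at most $4R^2\|\Sigma\|_{\mathrm{op}}/(vL)=o(1/L)$. Hence
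$$
\max_{i,j}|E_{ij}|\le\rho\quad\text{w.o.p., for every fixed }\rho>0. \tag{1}
$$

For $t\in\mathbb R$, let $K_t$ be the clique complex on $\{1,\dots,N\}$ whose edges are the pairs with $D_{ij}\le t$. This is the Vietoris–Rips complex at scale $r(t)=\sqrt{2\operatorname{tr}\Sigma+ut}$. Since $v\le\|\Sigma\|_{\mathrm{op}}\operatorname{tr}\Sigma$, we have $u=o(\operatorname{tr}\Sigma)$. Therefore $r'(t)=(1+o(1))\omega$ on bounded intervals.

**Lemma 2 (Large Deviations).** *For index sets $S$ of fixed size, the array $(a_i,D_{ij})_{i,j\in S}$ satisfies the large deviation principle with speed $L$ and rate*
$$
\mathcal J(S):=2\sum_{i\in S}a_i^2+\sum_{\{i,j\}\subset S}(D_{ij}-a_i-a_j)^2 .
$$
*That is, uniformly in $S$, a closed set of arrays has probability at most $N^{-\inf\mathcal J+o(1)}$, and an open set has probability at least $N^{-\inf\mathcal J-o(1)}$. The same holds for $D^0$. Moreover, for large $N$,*
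$$
\mathbb P\bigl(\max_{i,j}|D_{ij}|>y\bigr)\le N^{4-y}\qquad\text{for all }y>0. \tag{2}
$$

*Proof.* Let $\Gamma$ be the Gram matrix of $(Z_i)_{i\in S}$, and let $\sigma_r$ be the eigenvalues of $\Sigma$. If $\Theta$ is symmetric with entries $O(L/u)$, then $\|\Sigma\|_{\mathrm{op}}\|\Theta\|_{\mathrm{op}}\to0$. Hence
$$
\log\mathbb E\,e^{\operatorname{tr}\Theta(\Gamma-\mathbb E\Gamma)}
=-\tfrac12\sum_r\bigl[\log\det(I-2\sigma_r\Theta)+2\sigma_r\operatorname{tr}\Theta\bigr]
=(1+o(1))\,v\operatorname{tr}(\Theta^2).
$$
Consequently,
$$
\frac1L\log\mathbb E\exp\Bigl(L\sum_i\theta_ia_i+L\sum_{i<j}\theta_{ij}W_{ij}\Bigr)\longrightarrow\frac18\sum_i\theta_i^2+\frac14\sum_{i<j}\theta_{ij}^2 .
$$
Fact A1 gives the principle for $D^0$, and (1) transfers it to $D$. The same limit and the Cauchy–Schwarz inequality give $\mathbb E\,e^{\pm LD_{ij}}\le N^{1+o(1)}$. Markov's inequality and a union bound yield (2). ∎

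The cost of finding a common neighbor $j$ of $S$ at time $t$ with $a_j\approx c$ is
$$
\phi_{S,t}(c):=2c^2+\sum_{i\in S}(a_i+c-t)_+^2 .
$$

**Lemma 3 (Common Neighbors of Small Norm).** *Fix $k\in\mathbb N$ and $\delta\in(0,1)$. The following holds w.o.p., simultaneously for all $S$ with $|S|\le k$ and all real $t,c$. If $\phi_{S,t}(c)\le1-\delta$, then some $j\notin S$ satisfies $a_j<c$ and $D_{ij}\le t$ for all $i\in S$.*

*Proof.* By a union bound we may fix $S$. Let $\epsilon_N:=(\|\Sigma\|_{\mathrm{op}}^2L/v)^{1/4}\to0$. By Fact A2, the inequalities
$$
|Z_i^\top\Sigma Z_{i'}/v-\mathbf 1_{i=i'}|\le\epsilon_N\qquad(i,i'\in S)
$$
fail with probability $O(e^{-c_0L/\epsilon_N^2})$. Condition on any $(Z_i)_{i\in S}$ satisfying them.

The vectors $V_j:=(a_j,(W_{ij})_{i\in S})$, $j\notin S$, are then i.i.d. With $h:=-(2L/u)\sum_{i\in S}\theta_iZ_i$, Gaussian integration gives
$$
\log\mathbb E\,e^{L\langle\theta,V_j\rangle}
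=(1+o(1))\Bigl(\frac{L^2\theta_0^2v}{u^2}+\frac12h^\top\Sigma h\Bigr)
=L\Bigl(\frac{\theta_0^2}8+\frac14\sum_{i\in S}\theta_i^2+o(1)\Bigr).
$$
This holds along every sequence of admissible conditionings. Thus Fact A1 applies uniformly, with rate $2c^2+\|b\|^2$ at the point $(c,b)$. If a fixed point $(c',b')$ has rate less than $1$, then $V_j<(c',b')$ coordinatewise with probability at least $N^{-1+\epsilon}$, for some $\epsilon>0$. W.o.p., this occurs for some $j$.

Apply this to the finitely many points of rate less than $1$ in a grid of small mesh $\rho$. We find that w.o.p., every $(c,b)$ of rate at most $1-\delta$ exceeds some $V_j$ by at least $\rho$ in every coordinate. Take $b_i=-(a_i+c-t)_+$. By (1),
$$
D_{ij}\le a_i+c+b_i\le t. \qquad∎
$$

### 3.3 The Acyclic Subfiltration

**Definition 1.** A vertex $i$ is a *hub at time $t$* if $a_i\le t/2$. For fixed $\delta\in(0,1)$, set
$$
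I_t(S):=\min_{c\le t/2}\phi_{S,t}(c),\qquad G_t:=\{\sigma\in K_t: I_t(\sigma)\le1-\delta\}.
$$

The quantity $I_t(S)$ is continuous in $t$ and the $a_i$, nondecreasing in $S$, and nonincreasing in $t$. Thus $(G_t)$ is a filtration by subcomplexes. Adding hubs to $S$ does not change $I_t(S)$, because their terms in $\phi_{S,t}(c)$ vanish for $c\le t/2$.

**Lemma 4 (Acyclicity).** *Fix $\ell\ge0$ and $\delta\in(0,1)$. W.o.p., the following hold for all $t$.*

*(i) No simplex of $G_t$ of dimension at most $\ell$ is maximal in $K_t$.*

*(ii) Either $G_t$ is empty, or $\tilde H_q(G_t)=0$ for all $q\le\ell$.*

*In particular, for $1\le q\le\ell$, the persistence modules $H_q(K_t)$ and $H_q(K_t,G_t)$ are isomorphic.*

*Proof.* Work on the event of Lemma 3, with $k$ large in terms of $\ell$. Part (i) is immediate.

Suppose that $G_t$ is nonempty, and use its augmented chain complex. For each simplex $\sigma$ of dimension $-1,0,\dots,\ell$, we construct a chain $h\sigma$ in $G_t$ with
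$$
\partial h\sigma=\sigma-h\partial\sigma .
$$
The chain $h\sigma$ will use only vertices of $\sigma$ and a number of hubs that is bounded in terms of $\dim\sigma$.

Since $I_t(\emptyset)\le1-\delta$, a hub exists. Let $h\emptyset$ be that hub.

Given $h$ in lower dimensions, the chain $\zeta:=\sigma-h\partial\sigma$ is a cycle. Its vertex set $S$ consists of vertices of $\sigma$ and boundedly many hubs, so $I_t(S)\le I_t(\sigma)\le1-\delta$. Lemma 3 supplies a hub $j\notin S$ adjacent to all of $S$. Let $h\sigma$ be the cone over $\zeta$ with apex $j$. Its simplices lie in $K_t$, and all their non-hub vertices lie in $\sigma$. Hence they lie in $G_t$.

Every cycle $\zeta$ of degree at most $\ell$ now equals $\partial h\zeta$, which proves (ii). The last assertion follows from the long exact sequence of the pair. ∎

### 3.4 Three Quadratic Inequalities

The cost of $S$ being a simplex at time $t$ is
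$$
C_t(S):=2\sum_{i\in S}a_i^2+\sum_{\{i,j\}\subset S}(a_i+a_j-t)_+^2 .
$$
If $S\in K_t$, then each term of $C_t(S)$ is at most the corresponding term of $\mathcal J(S)$.

Let $\gamma_n$ be the nonnegative root of $\gamma^2+n\gamma=2n$. Then $\gamma_0=0$, $\gamma_1=1$, $\gamma_n\le n$, and $\gamma_n$ increases with $n$. Since $\alpha_\ell^2+\ell\alpha_\ell-2\ell=16/(\ell+4)^2>0$, we also have
$$
\gamma_\ell<\alpha_\ell. \tag{3}
$$
Finally, put $t_*:=\sqrt{1/2}-\sqrt{3/2}$, so that $t_*^2=2-\sqrt3$.

**Lemma 5 (Cost Comparison).** *The following hold for arbitrary real numbers $t$ and $(a_i)$.*

*(i) Let $J\subset S$, and suppose that $S\setminus J$ has $k$ elements, of which $n$ are not hubs. Then*
$$
C_t(S)-C_t(J)\ge(k-\gamma_n)I_t(S).
$$

*(ii) Let $|S|=m=\ell+1\ge2$, and suppose that $a_i\ge t/2$ on $S$. Then*
$$
C_t(S)\ge(m-\alpha_\ell)\min\{\phi_{S,t}(c):c\le\min_{i\in S}a_i\}.
$$
*Moreover, for every $\mu>0$ there are $t$ and $a>t/2$ with the following property. If $a_i=a$ on $S$, then $\min_{\mathbb R}\phi_{S,t}=\mu$ and $C_t(S)=(m-\alpha_\ell)\mu$.*

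*(iii) If $S\ne\emptyset$, $t>t_*$, $a_i\ge t/2$ on $S$, and $I_t(S)\ge1$, then $C_t(S)>|S|$.*

*Proof.* Substitute $T=-t/2$, $z_i=a_i+T$ and $w=c+T$. Hubs are the indices with $z_i\le0$, and $I_t(S)=\min_{w\le0}\phi(w)$, where
$$
\phi(w)=2(w-T)^2+\sum_i(z_i+w)_+^2,\qquad C_t(S)=2\sum_i(z_i-T)^2+\sum_{i<j}(z_i+z_j)_+^2 .
$$
Suppose first that $|S|=m\ge1$ and all $z_i\ge0$. Put
$$
s:=\sum_i z_i,\qquad x:=2T-s,\qquad F:=\phi(0)=2T^2+\sum_i z_i^2 .
$$
Expanding the squares gives
$$
C_t(S)=mF+s^2-4Ts=mF+x^2-4T^2, \tag{4}
$$
$$
\phi(w)\le F-2xw+(m+2)w^2,\quad\text{with equality for }w\ge0. \tag{5}
$$
The right side of (5) attains its minimum $\mu:=F-x^2/(m+2)$ at $w^*:=x/(m+2)$.

(i) We have $F\ge2T^2+s^2/m$ and $\gamma_m(1+\gamma_m/m)=2$. Hence
$$
\gamma_mF+s^2\ge2\gamma_mT^2+(1+\gamma_m/m)s^2\ge4Ts .
$$
By (4), $C_t(S)\ge(m-\gamma_m)F$ whenever all $z_i\ge0$.

For general $S$, let $P$ be its set of non-hubs. Each hub $j\in S\setminus J$ contributes its vertex term and its edges to $P$. These sum to $\phi(z_j)\ge I_t(S)$. The other terms of $C_t(S)-C_t(J)$ sum to at least
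$$
C_t(P\setminus J)+n\sum_{j\in P\cap J}z_j^2\ \ge\ (n-\gamma_n)\Bigl(2T^2+\sum_{i\in P}z_i^2\Bigr)\ \ge\ (n-\gamma_n)I_t(S).
$$
Adding the $k-n$ hub contributions proves (i).

(ii) Here $\alpha_\ell=2(m+1)/(m+3)$ and $m-\alpha_\ell=(m-1)(m+2)/(m+3)$. From (4),
$$
C_t(S)-(m-\alpha_\ell)\mu=\alpha_\ell(F+x^2)-4T^2=\alpha_\ell V,\qquad V:=\sum_iz_i^2+x^2-\frac{(2T)^2}{m+1}.
$$
The $m+1$ numbers $z_1,\dots,z_m,x$ sum to $2T$. Thus $V$ is the sum of their squared deviations from their mean.

Let $z_0:=\min_i z_i$. If $w^*\le z_0$, the claim follows from $V\ge0$. Otherwise $0<x-(m+2)z_0\le x-z_0$, and
$$
(m-\alpha_\ell)\bigl(\phi(z_0)-\mu\bigr)=\frac{m-1}{m+3}\bigl(x-(m+2)z_0\bigr)^2\le\frac{\alpha_\ell}2(x-z_0)^2\le\alpha_\ell V .
$$
Thus $C_t(S)\ge(m-\alpha_\ell)\phi(z_0)$, as required.

For the last assertion, take $T>0$ and $z_i=2T/(m+1)$ for all $i$. Then $V=0$ and $w^*>0$. The convex function $\phi$ therefore has global minimum $\mu$, which is a positive multiple of $T^2$.

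(iii) Let $y:=-x$. The condition $t>t_*$ says that $(3+\sqrt3)T<\sqrt{3/2}$. If $y\le0$, then $T\ge0$ and $1\le F\le2T^2+s^2\le6T^2<1$, a contradiction. Hence $y>0$ and $w^*<0$, so (5) gives $F\ge1+y^2/(m+2)$. By (4),
$$
C_t(S)\ge m+\tfrac43y^2-4T^2 .
$$
It remains to show that $y>\sqrt3\,|T|$.

For $T\le0$, this follows from $y\ge2|T|$ and $y>0$. For $T>0$, use the inequality $\sum_i(z_i+w)_+\le(s+w)_+$, which is valid for $w\le0$. It gives
$$
1\le\phi(-y/3)\le\tfrac23(3T+y)^2 .
$$
Therefore $y\ge\sqrt{3/2}-3T>\sqrt3\,T$. ∎

### 3.5 Proof of Theorem 1

Let $m=\ell+1$, and fix a small $\delta>0$. A simplex $\sigma$ with at least two vertices is born at time $b(\sigma):=\max_{i,j\in\sigma}D_{ij}$.

- Call $\sigma$ *active* if $I_{b(\sigma)}(\sigma)\ge1-\delta$. Declare all vertices active.
- Call an $\ell$-simplex *critical* if it is active and $\phi_{\sigma,b(\sigma)}(c)\ge1-\delta$ for all $c\le\min_{i\in\sigma}a_i$.

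Both are closed conditions on the array $(a_i,D_{ij})$. Every simplex that belongs to some $K_t\setminus G_t$ is active.

**Step 1: Counting.** Lemmas 2 and 5(i) give
$$
\mathbb E\,\#\{\text{active }(\ell-1)\text{-simplices}\}\le N^{\gamma_\ell+m\delta+o(1)}. \tag{6}
$$
For $\ell=1$ this is trivial, since $\gamma_1=1$. We claim that for every integer $p\ge1$,
$$
\mathbb E\bigl[\#\{\text{critical simplices}\}^p\bigr]\le N^{p(\alpha_\ell+m\delta)+o(1)}. \tag{7}
$$

Let $\sigma_1,\dots,\sigma_p$ be critical. Put $J_r:=\sigma_r\cap\bigcup_{q<r}\sigma_q$ and $k_r:=|\sigma_r\setminus J_r|$. The vertices and edges of $\sigma_r$ that are not contained in $J_r$ form disjoint families as $r$ varies. Hence
$$
\mathcal J\Bigl(\bigcup_r\sigma_r\Bigr)\ge\sum_r\bigl[C_{b(\sigma_r)}(\sigma_r)-C_{b(\sigma_r)}(J_r)\bigr].
$$
Each summand is at least $k_r-\alpha_\ell-m\delta$. If $J_r=\emptyset$ and $\sigma_r$ contains no hub at its birth, this follows from Lemma 5(ii). Otherwise it follows from Lemma 5(i) with $n\le\ell$, together with (3).

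There are finitely many overlap patterns, and each has at most $N^{\sum k_r}$ realizations. Lemma 2 now gives (7).

**Step 2: Upper bounds.** Work on the events of Lemmas 3 and 4. Let $Q_t$ be the space of relative $\ell$-chains of $(K_t,G_t)$ modulo relative boundaries. The persistence module $Q$ is generated by the $\ell$-simplices, each taken at its birth time. It contains $H_\ell(K_t,G_t)\cong H_\ell(K_t)$ as a submodule.

A simplex that is not active is zero in $Q$. Suppose that $\sigma$ is active but not critical. Lemma 3 gives a vertex $j$ with $a_j<\min_{i\in\sigma}a_i$ and $\sigma\cup\{j\}\in K_{b(\sigma)}$. The boundary of $\sigma\cup\{j\}$ expresses $\sigma$, at its birth, through simplices with smaller $\sum a_i$. By induction, the critical simplices generate $Q$.

The pair $(K_t,G_t)$ takes finitely many values, so these modules may be viewed as finitely generated graded modules over the principal ideal domain $\mathbb F[x]$. A submodule needs no more generators than the ambient module, and the minimal number of generators is the number of bars. Thus
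$$
\mathcal N_\ell\le\#\{\text{critical simplices}\}\qquad\text{w.o.p.}
$$
We always have $\mathcal N_\ell\le N^m$, and $\delta$ is arbitrary. Hence (7) proves the upper moment bound for $\mathcal N_\ell$.

Both endpoints of a bar are pairwise distances, and
$$
\bigl|\|X_i-X_j\|-r(0)\bigr|\le u|D_{ij}|/r(0)=2\omega|D_{ij}| .
$$
Therefore $\mathcal L_{\ell,\max}\le4\omega\max|D_{ij}|$. Also $\mathcal L_{\ell,\mathrm{total}}\le\mathcal N_\ell\,\mathcal L_{\ell,\max}$. All remaining upper bounds follow from (2) and the Cauchy–Schwarz and Markov inequalities.

**Step 3: Many maximal simplices.** By (3), for every small $\epsilon>0$ we can choose $\delta$ so that
$$
\alpha':=m-(m-\alpha_\ell)(1+\epsilon)>\gamma_\ell+m\delta .
$$
Take $t$ and $a$ from Lemma 5(ii) with $\mu=1+\epsilon$. For small $\rho>0$, let $\mathcal U$ be the family of $m$-sets on which $|a_i-a|<\rho$ and $D^0_{ij}<t$. Whenever $|a_i-a|\le\rho$ on $\sigma$, we have
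$$
C_t(\sigma)=m-\alpha'+O(\rho),\qquad I_t(\sigma)\ge\min_{\mathbb R}\phi_{\sigma,t+3\rho}\ge1+\epsilon-O(\rho).
$$

Lemma 2 gives $\mathbb E|\mathcal U|\ge N^{\alpha'-o(1)}$. Disjoint sets belong to $\mathcal U$ independently. For overlapping pairs, split the rate as in Step 1 and apply Lemma 5(i). This gives
$$
\operatorname{Var}|\mathcal U|\le N^{\alpha'+\gamma_\ell+O(\rho)+o(1)} .
$$
For small $\rho$, Chebyshev's inequality yields $|\mathcal U|\ge N^{\alpha'-o(1)}$ w.h.p.

Next consider pairs $(\sigma,j)$ with $\sigma\in\mathcal U$, $j\notin\sigma$, and $D^0_{ij}\le t+3\rho$ for all $i\in\sigma$. Such a pair has rate at least $C_t(\sigma)+\min\phi_{\sigma,t+3\rho}$. The expected number of these pairs is therefore at most $N^{\alpha'-\epsilon+O(\rho)+o(1)}$.

Discard the sets $\sigma$ that occur in such a pair, and use (1). W.h.p. there remains a family $\mathcal U'$ of at least $N^{\alpha'-o(1)}$ simplices that belong to $K_{t+\rho}$ and are maximal in $K_{t+2\rho}$.

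**Step 4: Lower bounds.** By Lemma 4(i), no member of $\mathcal U'$ lies in $G_{t+2\rho}$. By (6), the space of relative $(\ell-1)$-chains of $(K_{t+\rho},G_{t+\rho})$ has dimension $o(|\mathcal U'|)$ w.h.p. Hence the span of $\mathcal U'$ contains a space of relative cycles of dimension at least $|\mathcal U'|/2$.

No nonzero element of this space is a relative boundary at time $t+2\rho$, because its simplices are still maximal and lie outside $G_{t+2\rho}$. By Lemma 4, at least $|\mathcal U'|/2$ bars contain $[t+\rho,t+2\rho]$. In the original scale, each has length at least $(1+o(1))\rho\omega$.

One choice of $\epsilon$ gives the lower bound for $\mathcal L_{\ell,\max}$. Since $\alpha'\to\alpha_\ell$ as $\epsilon\to0$, the other two lower bounds follow. They hold w.h.p., and hence in every moment. ∎

## 4 Limits of Persistence-Based Comparison of Random Point Clouds

### 4.1 The Testing Problem and Main Result

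A change of total variance shifts the pairwise distances and says nothing about shape. Following the aim of Nakayama (2025), we exclude such changes of scale.

**Definition 2.** For $R^2<d$, let $\mathcal M(R)$ be the set of mixtures $\nu*N(0,\eta I_d)$ in which $\nu$ is a probability measure with mean zero, supported in the ball $\{\|y\|\le R\}$, and $\eta=1-d^{-1}\int\|y\|^2\,d\nu$.

Every member has mean zero and total variance $d$. The class contains $N(0,I_d)$, as well as noisy clusters, circles and tori.

For fixed $\ell$ and $M$, we consider three summaries $\Psi$ of a window of $N$ points.

| | Summary $\Psi$ | Exponent $\theta_\Psi$ |
|---|---|---|
| (a) | all diagrams $\mathcal D_0,\dots,\mathcal D_\ell$ | $(2+\sqrt3)/4=0.9330\ldots$ |
| (b) | the diagram $\mathcal D_0$ | $1/2$ |
| (c) | the $M$ longest finite bars of $\mathcal D_0$ | $0$ |

Bars in degree $0$ are nested, so (c) is equivalent to the first $M$ landscape layers of the finite bars. With deterministic tuning parameters, the PL+JS statistic depends only on (c) in degree $0$, and only on (a) in degree $\ell$.

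**Theorem 6 (Undetectable Structural Changes).** *Suppose that $d/N^3\to\infty$ and $R^4\le dN^{-\theta}$ for a fixed $\theta>\theta_\Psi$.*

*(i) Uniformly over $P\in\mathcal M(R)$, the total variation distance between the laws of $\Psi$ under $P^{\otimes N}$ and under $N(0,I_d)^{\otimes N}$ tends to $0$.*

*(ii) Let two independent windows of size $N$ be drawn from $P_1,P_2\in\mathcal M(R)$. Consider an exact or Monte Carlo permutation test of level $\alpha_0$ whose statistic is any function of the two values of $\Psi$. Its rejection probability is at most $\alpha_0+o(1)$, for any number of permutations.*

The proof has two parts. We first show that $\Psi$ is determined by a sparse list of distances. We then show that such a list carries almost no information about $\nu$.

### 4.2 A Sparse List Determines the Diagrams

Let $X_i=Y_i+\sqrt{\eta_i}Z_i$ be independent points with possibly different laws in $\mathcal M(R)$, where $R^4\le d$ and $d/N^3\to\infty$. Define $a_i$, $W_{ij}$, $D_{ij}$ and $E_{ij}$ as in Section 3.2 with $\Sigma=I_d$. Put $\hat a_i:=(\|X_i\|^2-d)/u$.

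Since $1-\eta_i\le R^2/d$, the factors $\eta_i$ alter squared norms and squared distances by $O(R^2)=o(u)$ w.o.p. Hence (1) still holds. Likewise, $\max_i|\hat a_i-a_i|\le\rho$ w.o.p. for each $\rho>0$. The large deviation principle and Lemmas 3 and 4 depend on $E_{ij}$ only through (1), so they remain valid.

For a symmetric Borel function $g:\mathbb R^2\to[-\infty,\infty)$, define the list
$$
\mathcal O_g(X):=\{(i,j,\hat a_i,\hat a_j,D_{ij}):D_{ij}\le g(\hat a_i,\hat a_j)\}.
$$
Call $g$ *$\beta$-sparse* if, for large $N$,
$$
\mathbb P\bigl(a+a'+W\le g(a,a')\bigr)\le N^{\beta-2},
$$
where $a,a'\sim N(0,\frac1{4L})$ and $W\sim N(0,\frac1{2L})$ are independent.

**Proposition 7 (Sparse Determination).** *For every $\beta>2\theta_\Psi$, there are a $\beta$-sparse $g$ and a relabeling-invariant map $\tilde\Psi$ such that $\Psi(X)=\tilde\Psi(\mathcal O_g(X))$ w.h.p., uniformly over the laws of the $N$ points.*

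*Proof.* Let $\epsilon>0$ be small. The argument applies along every sequence of laws, which gives the uniformity.

(a) Take $g\equiv t_*+\epsilon$. The probability in the definition of sparsity is at most $N^{-(t_*+\epsilon)^2/2}$. Since $2-t_*^2/2=2\theta_\Psi$, the function $g$ is $\beta$-sparse for small $\epsilon$.

For $1\le|S|\le\ell+2$, consider the set of $(t,(a_i)_{i\in S})$ with
$$
t\ge t_*+\epsilon,\qquad a_i\ge t/2,\qquad I_t(S)\ge1-\delta,\qquad C_t(S)\le|S|+\delta .
$$
These sets are compact and decrease as $\delta\downarrow0$. By Lemma 5(iii), their intersection is empty. Fix $\delta<1/2$ for which they are empty.

Suppose that $t\ge t_*+\epsilon$ and that $K_t\setminus G_t$ contains a simplex with at most $\ell+2$ vertices. Its set $S$ of non-hubs satisfies $I_t(S)>1-\delta$. This set is nonempty, because $I_t(\emptyset)\le t_*^2/2<1/2$. Hence $\mathcal J(S)\ge C_t(S)>|S|+\delta$. By Lemma 2 and a union bound, w.h.p. no set of at most $\ell+2$ indices has such a large value of $\mathcal J$.

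Thus $K_t$ and $G_t$ have the same $(\ell+1)$-skeleton for all $t\ge t_*+\epsilon$. By Lemma 4, all finite bars of degree at most $\ell$ have ended by time $t_*+\epsilon$. The list determines the filtration up to that time.

(b) We claim that w.h.p.
$$
\text{for all }t\ge t_0:=-\sqrt2+\epsilon,\text{ the vertices with }a_i\le t+\sqrt{3/2}-\epsilon\text{ lie in one component of }K_t. \tag{8}
$$
Take $\delta=\epsilon/2$. Such a vertex satisfies
$$
\phi_{\{i\},t}(-1/\sqrt6)\le\tfrac13+\bigl(\sqrt{2/3}-\epsilon\bigr)^2\le1-\delta .
$$
By Lemma 3, it has a neighbor $j$ in $K_t$ with $a_j<-1/\sqrt6$.

Now use the coordinates of Lemma 5 at time $t_0$. Then $2T^2\le1-\epsilon$ and $z_j<0.3$. A vertex with $0<z<0.3$ satisfies
$$
\phi(z/2)=2T^2-2Tz+\tfrac{11}4z^2\le1-\epsilon .
$$
It therefore has a neighbor in $K_{t_0}$ with coordinate less than $z/2$. Iterating, we reach a vertex with $z\le\sqrt{\epsilon/2}$. That vertex lies in $G_{t_0}$, which is connected by Lemma 4. This proves (8).

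An edge whose endpoints are connected before it appears is not in the minimum spanning tree. By (8), w.h.p. every edge of this tree is therefore listed if we take
$$
g(a,a'):=\max\{a-\sqrt{3/2},\ a'-\sqrt{3/2},\ -\sqrt2\}+2\epsilon .
$$
The tree determines $\mathcal D_0$. The variables $a'+W$ and $a+a'+W$ have variances $3/(4L)$ and $1/L$. Hence the probability in the definition of sparsity is at most $N^{-1+O(\epsilon)}$.

(c) Keep the function $g$ from (b) when $\max(a,a')>1/\sqrt2-3\epsilon$, and set $g=-\infty$ otherwise. The probability in the definition of sparsity is now at most $N^{-2+O(\epsilon)}$.

Call $i$ *outer* if $\hat a_i>1/\sqrt2-3\epsilon$. The list contains every edge of the minimum spanning tree that has an outer endpoint. By (8), all other vertices lie in one component at time $t_*-\epsilon$. The list therefore determines the components of $K_t$ for all $t\ge t_*-\epsilon$.

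It remains to show that $K_{t_*-\epsilon}$ has at least $M$ isolated vertices. For small $\rho>0$, the number of $i$ with $a_i>1/\sqrt2-\rho$ is binomial with mean tending to infinity. For $y\ge0$ we have $\min_c\{2c^2+(y+c)_+^2\}=2y^2/3$. By Lemma 2, the expected number of edges of $K_{t_*-\epsilon}$ at these vertices is at most
$$
N^{\,2-2(1/\sqrt2-\rho)^2-\frac23(\sqrt{3/2}+\epsilon-\rho)^2+o(1)} .
$$
This tends to $0$ when $\rho$ is small relative to $\epsilon$. ∎

### 4.3 A Sparse List Does Not Reveal the Signal

**Proposition 8 (Indistinguishability).** *Let $g$ be $\beta$-sparse with $\beta>0$. Suppose that $d/N^3\to\infty$ and $R^4\le dN^{-\theta}$, where $\theta>\beta/2$ and $\theta>\min\{\beta,1/2\}$. Consider $n\le2N$ independent points with arbitrary laws in $\mathcal M(R)$. The law of $\mathcal O_g(X)$ is within $o(1)$ in total variation of its law for standard Gaussian points.*

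*Proof.* Put $\lambda:=N^{-\theta/2}$, so that $R^2\le\lambda\sqrt d$. The list is a function of the Gram matrix $\Gamma$ of the points.

**Step 1: A Gaussian model for $\Gamma$.** Condition on the matrix $Y$ with rows $Y_i$, and rotate so that these rows lie in $\mathbb R^n$. Split the noise matrix into its first $n$ columns $Z'$ and the remaining columns $Z''$. With $H:=\operatorname{diag}(\sqrt{\eta_i})$,
$$
\Gamma=YY^\top+B+HZ'Z'^\top H+HZ''Z''^\top H,\qquad B:=YZ'^\top H+HZ'Y^\top .
$$
We make three replacements, each costing $o(1)$ in total variation. The last two use Pinsker's inequality.

First, by Fact A3, replace $Z''Z''^\top$ by $(d-n)I+\sqrt{d-n}\,\Xi$, with $\Xi$ as defined there.

Second, condition on $Z'$. Remove the term $H(Z'Z'^\top-nI)H$, whose expected squared Frobenius norm is $O(n^3)$, and replace $\sqrt{d-n}\,H\Xi H$ by $\sqrt d\,\Xi$. The expected Kullback–Leibler divergence between these Gaussian laws is
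$$
O\bigl(n^3/d+n^2(n+R^2)^2/d^2\bigr)=o(1).
$$

Third, remove $B$. On symmetric matrices with the Frobenius inner product, $\sqrt d\,\Xi$ has covariance $2d\cdot\mathrm{Id}$. Given $Y$, the matrix $B$ is centered Gaussian and independent of $\Xi$. Its covariance operator $A$ has norm at most $4nR^2$ and trace at most $4n^2R^2$. The divergence is therefore $O(\operatorname{tr}(A^2)/d^2)=O(n^3R^4/d^2)=o(1)$.

We may thus assume that $(\Gamma-dI)/\sqrt d$ has entries
$$
\xi_i=\Xi_{ii}+e_i,\qquad \xi_{ij}=\Xi_{ij}+x_{ij},\qquad
e_i:=\frac{\|Y_i\|^2-\mathbb E\|Y_i\|^2}{\sqrt d},\quad x_{ij}:=\frac{\langle Y_i,Y_j\rangle}{\sqrt d}.
$$
Here $|e_i|\le\lambda$ and $|x_{ij}|\le\lambda$. Also $\hat a_i=\xi_i/\sqrt{8L}$ and $D_{ij}=(\xi_i+\xi_j-2\xi_{ij})/\sqrt{8L}$.

W.o.p., all $|\xi_i|\le L$. Since $\mathbb Ee_i=0$, the density of $\xi_i$ relative to $N(0,2)$ at a point $\zeta\in[-L,L]$ is
$$
\mathbb E\,e^{e_i\zeta/2-e_i^2/4}=1+O(\lambda^2L^2). \tag{9}
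$$

**Step 2: Removing the off-diagonal signal.** Given the diagonal $(\xi_i)$, the list reveals $\xi_{ij}$ exactly when it lies in a certain half-line $A_{ij}$, which may be empty. Let $p_{ij}$ be the standard Gaussian measure of $A_{ij}$. By sparsity, (9) and Markov's inequality, w.h.p.
$$
\max_i|\xi_i|\le L,\qquad\sum_{i<j}p_{ij}\le LN^\beta .
$$
Condition on such a diagonal for the rest of this step. Fix $\epsilon\in(0,1)$ with $\beta+3\epsilon<2\theta$, and let $q_{ij}:=p_{ij}^{1-\epsilon}$. Hölder's inequality gives $\sum q_{ij}\le N^{\beta+3\epsilon}$, so
$$
\lambda^4L^2\sum_{i<j}q_{ij}\to0. \tag{10}
$$

The $Y_i$ remain independent, and each has density $1+O(\lambda L)$ relative to its centered prior. Hence $\|\mathbb EY_j\|=O(R\lambda L)$ and $\mathbb E[x_{ij}\mid Y_i]=O(\lambda^2L)$.

For a standard Gaussian variable $\zeta$, let $\Pi_{ij}$ denote conditional expectation given the observation that equals $\zeta$ on $A_{ij}$ and is blank elsewhere. Every centered function $f$ satisfies
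$$
\|\Pi_{ij}f\|_2^2\le2q_{ij}\|f\|_{2/\epsilon}^2. \tag{11}
$$
This is trivial if $p_{ij}>1/2$. Otherwise the left side equals
$$
\mathbb E[f^2;A_{ij}]+\frac{\mathbb E[f;A_{ij}]^2}{1-p_{ij}}\le2\,\mathbb E[f^2;A_{ij}],
$$
and Hölder's inequality applies.

Let $f_x(\zeta):=e^{x\zeta-x^2/2}-1$. For $|x|\le\lambda$, we have $f_x=x\zeta+O(\lambda^2)$ in $L^{2/\epsilon}$. Given $Y$, the likelihood ratio of the list against the model with all $x_{ij}=0$ is $\prod_{i<j}(1+\Pi_{ij}f_{x_{ij}})$.

Let $Y'$ be a conditionally independent copy of $Y$, and define $x'_{ij}$ from $Y'$. After averaging over $Y$, the chi-squared divergence satisfies
$$
1+\chi^2=\mathbb E\prod_{i<j}(1+k_{ij})\le\mathbb E\exp\sum_{i<j}k_{ij},\qquad
k_{ij}:=\langle\Pi_{ij}f_{x_{ij}},\Pi_{ij}f_{x'_{ij}}\rangle .
$$
By (11), $|k_{ij}|=O(\lambda^2q_{ij})$. Since $Y_j$ and $Y_j'$ are independent, (11) also gives
$$
\mathbb E[k_{ij}\mid Y_i,Y_i']=\bigl\langle\Pi_{ij}\mathbb E[f_{x_{ij}}\mid Y_i],\ \Pi_{ij}\mathbb E[f_{x'_{ij}}\mid Y_i']\bigr\rangle=O(\lambda^4L^2q_{ij}).
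$$
The same bound holds with $j$ in place of $i$. Define
$$
k^0_{ij}:=k_{ij}-\mathbb E[k_{ij}\mid Y_i,Y_i']-\mathbb E[k_{ij}\mid Y_j,Y_j']+\mathbb Ek_{ij},\qquad U:=\sum_{i<j}k^0_{ij}.
$$
By (10), $\sum k_{ij}=U+o(1)$ uniformly, and $\kappa^2:=\sum\|k^0_{ij}\|_\infty^2\to0$.

The sums $\sum_{i<j}k^0_{ij}$, indexed by $j$, are martingale differences. Given $(Y_j,Y_j')$, the $j$-th one is a sum of independent centered terms. Two applications of Fact A4 give $\|U\|_r\le r\kappa$ for all $r\ge2$. Therefore
$$
\mathbb E\,e^U\le1+\sum_{r\ge2}\frac{(r\kappa)^r}{r!}\le1+\sum_{r\ge2}(e\kappa)^r\to1 .
$$
Thus $\chi^2\to0$, and we may set all $x_{ij}=0$.

**Step 3: Removing the diagonal signal.** Suppose that $\theta>1/2$. By (9), the squared Hellinger distances between the laws of the $\xi_i$ and $N(0,2)$ sum to $O(N\lambda^4L^4)+o(1)=o(1)$. This proves the claim.

Otherwise $\theta>\beta$. Couple each $\xi_i$ maximally with an $N(0,2)$ variable, independently in $i$, and use the same off-diagonal entries in both models. The two lists differ only if some listed pair has an endpoint at which the coupling fails. By (9), the law of either variable on the failure event is at most $O(\lambda^2L^2)\,N(0,2)$ on $[-L,L]$. The lists therefore differ with probability $O(\lambda^2L^2N^\beta)+o(1)=o(1)$. ∎

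*Proof of Theorem 6.* Choose $\beta$ slightly larger than $2\theta_\Psi$. In each of the three cases, the conditions on $\theta$ in Proposition 8 then hold. Part (i) follows from Propositions 7 and 8.

For (ii), let $\hat p$ be the permutation $p$-value. Let $\tilde p$ be the $p$-value obtained from the same permutations when $\Psi$ is replaced by $\tilde\Psi\circ\mathcal O_g$. Proposition 7 applies to both halves of every split of the pooled sample, uniformly in the split. The two $p$-values are averages of indicators, and corresponding indicators differ with probability $o(1)$. Hence $\mathbb E|\hat p-\tilde p|\to0$.

The value $\tilde p$ depends on the data only through the list of the pooled sample. For standard Gaussian points, exchangeability gives $\mathbb P(\tilde p\le y)\le y$. Proposition 8 with $n=2N$ now shows that, for every $\epsilon>0$,
$$
\mathbb P(\hat p\le\alpha_0)\le\mathbb P(\tilde p\le\alpha_0+\epsilon)+o(1)\le\alpha_0+\epsilon+o(1).\qquad∎
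$$

## 5 Illustration: One Cluster Splits into Two

We compare these limits with a classical method for the simplest structural change. For $\|\mu\|=R<\sqrt d$ and $\eta=1-R^2/d$, let
$$
P_1=N(0,I_d),\qquad P_2=\tfrac12N(\mu,\eta I_d)+\tfrac12N(-\mu,\eta I_d).
$$
Both laws belong to $\mathcal M(R)$. The next statement is elementary, and its first part is standard.

**Proposition 9 (Detectable Changes).** *Let $d\ge N$. The following statistics of one window distinguish $P_1$ from $P_2$ with error probability $o(1)$:*

*(i) the largest eigenvalue of the Gram matrix, if $R^4N/d\to\infty$;*

*(ii) the longest finite bar in degree $0$, if $R^4\ge Cd\log N$ for a sufficiently large constant $C$.*

*Proof.* (i) Under $P_1$, the largest eigenvalue is $d+O(\sqrt{Nd})$ w.h.p., by Fact A5. Under $P_2$, let $s_i=\pm1$ be the cluster labels. The largest eigenvalue is at least
$$
N^{-1}\Bigl\|\sum_is_iX_i\Bigr\|^2=d+(N-1)R^2+O_{\mathbb P}(\sqrt d+R\sqrt N),
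$$
and $NR^2\gg\sqrt{Nd}$.

(ii) Use Fact A2, the Gaussian tail bound and a union bound. Under $P_1$, w.h.p. all squared distances are at most $2d+O(\sqrt{dL})$. Under $P_2$, w.h.p. both clusters are occupied, and all squared distances between them are at least $2d+2R^2-O(\sqrt{dL})$. The longest finite bar ends no earlier than the smallest distance between the clusters. ∎

**Remark 1 (Size of the loss).** Take $R^4=dN^{-0.95}$ and $d\gg N^3$. Then PCA detects the split with vanishing error, while the diagrams in any fixed range of degrees have asymptotically the same law under $P_1$ and $P_2$. The eigenvalue test does not use the direction of $\mu$, so the loss is not caused by the rotation invariance of persistence.

For summary (c), Theorem 6 and Proposition 9(ii) identify the detection threshold as $R^4=dN^{o(1)}$. The first landscape layers in degree $0$ therefore gain no power of $N$ from a growing sample.

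## 6 Discussion and Conclusion

### 6.1 Summary of Contributions

In high-dimensional Gaussian data, points of small norm make most of the Vietoris–Rips filtration acyclic. The remaining part produces $N^{2(\ell+2)/(\ell+4)+o(1)}$ bars in degree $\ell\ge1$, which fixes the growth exponent of every moment of total persistence.

The same mechanism confines the diagrams of all fixed degrees to the $N^{1+\sqrt3/2+o(1)}$ shortest edges. These edges are too few to reveal structure near the PCA threshold. No choice of vectorization, kernel or divergence can restore the lost information.

### 6.2 Perspectives for Future Research

We do not claim that the exponents for summaries (a) and (b) are sharp, and the true loss may be larger. Theorem 6 requires $d\gg N^3$ because of the Gaussian approximation of the Gram matrix, although Theorem 1 needs only $d\gg\log N$. Extending the testing bound to $d\asymp N$ remains open.

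Our results also leave aside degrees that grow with $N$, and pipelines that transform or rescale the points in a data-dependent way before computing persistence. The spectral distances of Damrich et al. (2024) are a natural candidate for closing the gap to PCA.

## Appendix A Standard Results Used in the Proofs

**Fact A1** (Gärtner–Ellis theorem; Dembo and Zeitouni 1998, Theorem 2.3.6). Let $V_N$ be random vectors in $\mathbb R^k$. Suppose that $L^{-1}\log\mathbb E\,e^{L\langle\theta,V_N\rangle}\to\Lambda(\theta)$ for all $\theta$, where $\Lambda$ is finite and differentiable. Then $V_N$ satisfies the large deviation principle with speed $L$, and its rate is the Legendre transform of $\Lambda$.

**Fact A2** (Bernstein's inequality; Vershynin 2018, Theorem 2.8.2). Let $\zeta_r$ be independent and centered, with sub-exponential norms bounded by an absolute constant. There is $c_0>0$ such that, for all weights $w$ and all $y>0$,
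$$
\mathbb P\Bigl(\Bigl|\sum_r w_r\zeta_r\Bigr|>y\Bigr)\le2\exp\Bigl(-c_0\min\Bigl\{\frac{y^2}{\|w\|_2^2},\frac y{\|w\|_\infty}\Bigr\}\Bigr).
$$

**Fact A3** (Jiang and Li 2015; Bubeck et al. 2016). Let $Z$ be an $n\times d$ matrix of independent standard Gaussians. Let $\Xi$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $2$ on the diagonal and $1$ off it. If $d/n^3\to\infty$, then the total variation distance between the laws of $ZZ^\top$ and $dI+\sqrt d\,\Xi$ tends to $0$.

**Fact A4** (Rio 2009, Theorem 2.1). For $r\ge2$, martingale differences $\Delta_j$ satisfy $\|\sum_j\Delta_j\|_r^2\le(r-1)\sum_j\|\Delta_j\|_r^2$.

**Fact A5** (Vershynin 2018, Corollary 7.3.3). For $Z$ as in Fact A3, $\|Z\|_{\mathrm{op}}\le\sqrt d+2\sqrt n$ with probability tending to $1$ as $n\to\infty$.

## References

Banks, J., Moore, C., Vershynin, R., Verzelen, N., Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory* 64.

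Bubeck, S., Ding, J., Eldan, R., Rácz, M. (2016). Testing for high-dimensional geometry in random graphs. *Random Struct. Algorithms* 49.

Damrich, S., Berens, P., Kobak, D. (2024). Persistent homology for high-dimensional data based on spectral methods. *Adv. Neural Inf. Process. Syst.* 37.

Dembo, A., Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edn. Springer.

Divol, V., Polonik, W. (2019). On the choice of weight functions for linear representations of persistence diagrams. *J. Appl. Comput. Topol.* 3.

Hall, P., Marron, J.S., Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B* 67.

Han, Y., Kim, I., Kim, J. (2026). A two-sample test on weighted persistence intensity functions in topological data analysis. arXiv:2607.20893.

Hiraoka, Y., Imoto, Y., Kanazawa, S., Liu, E. (2024). Curse of dimensionality on persistence diagrams. arXiv:2404.18194.

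Jiang, T., Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theor. Probab.* 28.

Kahle, M. (2009). Topology of random clique complexes. *Discrete Math.* 309.

Kahle, M. (2011). Random geometric complexes. *Discrete Comput. Geom.* 45.

Kahle, M. (2014). Sharp vanishing thresholds for cohomology of random flag complexes. *Ann. Math.* 179.

Kaleche, A. (2026). How fine a change can moments see? A scale law for detecting distribution shift, with a kernel calibration rule. arXiv:2608.01268.

Kalinowski, A. (2026). Calibrated persistent homology tests for high-dimensional collapse detection. arXiv:2604.26068.

Meshulam, R. (2001). The clique complex and hypergraph matching. *Combinatorica* 21.

Nakayama, T. (2025). Persistence-based statistics for detecting structural changes in high-dimensional point clouds. arXiv:2511.00938.

Newman, C.M., Rinott, Y., Tversky, A. (1983). Nearest neighbors and Voronoi regions in certain point processes. *Adv. Appl. Probab.* 15.

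Radovanović, M., Nanopoulos, A., Ivanović, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.* 11.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theor. Probab.* 22.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vishwanath, S., Fukumizu, K., Kuriki, S., Sriperumbudur, B. (2020). Statistical invariance of Betti numbers in the thermodynamic regime. arXiv:2001.00220.
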